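# Training Linear Neural Networks Without Whitening: Exponential Acceleration of Gradient Flow and the Optimal Iteration Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Eftekhari (2020) showed that depth speeds up the faraway phase of gradient flow in balanced linear networks with a one-neuron layer and whitened data. We ask whether depth can lower the cost of training when the data have condition number $\kappa$ and time is measured in units of inverse sharpness. Balanced networks with a scalar output need time $\Omega(\kappa)$ at every depth. In contrast, we construct an unbalanced, data-independent initialization from which gradient flow reaches accuracy $\epsilon$ in time polynomial in $\log(\kappa/\epsilon)$ and the input dimension $d$. For sufficiently deep networks with $r\le d$ outputs, plain gradient descent with a constant step size, no larger than the inverse sharpness, needs only $O(d/r)$ iterations, whatever $\kappa$ and $\epsilon$ are. A lower bound in terms of the narrowest layer shows that the optimal number of iterations is $\Theta(\min\{d/r,\sqrt\kappa\log(1/\epsilon)\})$. The initializations are specially designed, and the upper bounds require the narrowest layer to be the output.

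## 1 Introduction and Overview

Let $X\in\mathbb R^{(d+1)\times m}$ and $Y\in\mathbb R^{d_y\times m}$ hold the samples and their labels. A linear network of depth $N\ge2$ has weights $W_j\in\mathbb R^{d_j\times d_{j-1}}$, with $d_0=d+1$ and $d_N=d_y$. Its end-to-end matrix, loss and smallest width are
$$W=W_N\cdots W_1,\qquad L=\frac1{2m}\|Y-WX\|_F^2,\qquad r=\min_jd_j .$$
Every entry of every layer is trained with a single learning rate $\eta>0$, by
$$\dot W_j=-\eta\nabla_{W_j}L\quad\text{(gradient flow)}\qquad\text{or}\qquad W_j(t+1)=W_j(t)-\eta\nabla_{W_j}L\quad\text{(gradient descent)}.$$

Throughout, $\kappa\ge4$, $0<\epsilon\le1/4$, and
$$K:=\sqrt\kappa\,\log(1/\epsilon).$$
We write $\|\cdot\|$ for the operator norm and $C$ for absolute constants that may change from line to line.

**Assumption 1.1 (Centered data with an intercept).** The first row of $X$ is all ones and the other rows have mean zero, so that $XX^\top/m=\mathrm{diag}(1,\Sigma)$. Moreover, $\kappa^{-1}I\preceq\Sigma\preceq I$, and the least-squares solution $W_*$ satisfies $\|W_*\|_F\le1$.

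Splitting off the intercept column as $W=[\,b\ \ A\,]$ and $W_*=[\,b_*\ \ A_*\,]$, we have
$$L=\text{const}+\tfrac12\|b-b_*\|_2^2+\tfrac12\|(A-A_*)\Sigma^{1/2}\|_F^2 .\tag{1}$$
We call the last term the *data loss*.

Raw flow time does not measure cost. One can speed up the flow by increasing $\eta$, or by scaling one layer up and the next one down. We therefore impose the classical step size restriction.

**Definition 1.2 (Stable training).** A network, initialization and learning rate *train stably in time $T$* if, for every dataset in Assumption 1.1,
$$\|W(T)-W_*\|_F\le\epsilon\qquad\text{and}\qquad\eta\|\nabla^2L\|\le1\ \text{ along the trajectory up to time }T.$$
The Hessian is taken with respect to all weights. For gradient descent, the trajectory includes the segments between consecutive iterates.

The network, initialization and $\eta$ may thus depend on $d,d_y,\kappa,\epsilon$, but not on the data. Our results, in order, are the following.

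- Section 2 shows that an unbalanced linear network can imitate a circuit whose blocks have separate learning rates. It then builds a circuit that whitens the data while it is still far from the solution.
- Theorem 3.2 shows that gradient flow trains stably in time polynomial in $d$ and $\log(\kappa/\epsilon)$, even with one output neuron. By Proposition 3.1, balanced networks with one output need time $\kappa/2$.
- Theorem 4.1 shows that gradient descent trains stably in $O(\frac dr(1+\frac{\log K}{\log N}))$ iterations. Theorem 4.2 gives lower bounds for every linear network, and Corollary 4.3 identifies the optimal iteration complexity.

## 2 Unbalanced Linear Networks

Rescaling a neuron changes the dynamics and the sharpness of a network without changing its function (Neyshabur et al., 2015; Dinh et al., 2017). We use this freedom to decide which weights move. Encoding an algorithm in an initialization is an idea used for nonlinear models by Abbe & Sandon (2020) and Abbe et al. (2021). Here there are no activation functions and no shared weights, and the sharpness must remain bounded.

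**Definition 2.1 (Circuit).** A circuit has trainable matrices $\Theta_1,\dots,\Theta_B$, called blocks, each with an initial value and a positive rate. On input $x$ it computes $o_i=\Theta_iz_i$, where $z_i$ is a fixed linear function of $(x,o_1,\dots,o_{i-1})$. Its output $Wx$ is a fixed linear function of $(x,o_1,\dots,o_B)$. Each block follows gradient flow, or gradient descent, at its own rate. If $\Lambda$ is the diagonal matrix of rates, the *scaled Hessian* is $\Lambda^{1/2}\nabla^2L\,\Lambda^{1/2}$.

The next lemma is proved in Appendix A.

**Lemma 2.2 (Circuits are linear networks).** Suppose that, for every dataset in Assumption 1.1, the flow (respectively, descent) of a circuit exists up to time $T$, has a scaled Hessian of norm less than $1$ along its trajectory, and satisfies $\|W(T)-W_*\|_F<\epsilon$. Then, for every $N\ge2B+1$, some linear network of depth $N$ trains stably in time $T$ under gradient flow (respectively, descent). Its hidden widths are at most $d+1$, plus the total number of rows of the blocks, plus the largest number of columns of a block.

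**Whitening.** Let $d_y=r\le d$, fix integers $n,J\ge1$, and set $\sigma=1/(10n)$. Let
$$p(s)=\sum_{j=0}^n\binom{2j}{j}4^{-j}(1-s)^j=\sum_{j=0}^nc_j(1+\sigma s)^j$$
be the Taylor polynomial of $s^{-1/2}$ at $1$. The second equality defines the $c_j$. This polynomial is the orthonormalization step of Kovarik (1970) and Björck & Bowie (1971). We combine it with Gram–Schmidt in the $\Sigma$ inner product, as in conjugate direction methods (Hestenes & Stiefel, 1952).

Split the rows of $I_d$ into $\lceil d/r\rceil$ groups $E_1,E_2,\dots$ of at most $r$ rows. The groups are processed in order, through *stages* numbered $k=1,\dots,M$, where $M\le\lceil d/r\rceil(J+1)$. Stage $k$ has weights $S_k$, a probe $P_k$, an input $F_k$ and a response $\Phi_k$. Let $H_{i-1}$ stack the results of the first $i-1$ groups. Group $i$ passes through the following stages.

- *One projection stage.* Here $P_k=E_i$, $F_k=H_{i-1}$, $S_k$ is one block, and $\Phi_k=S_kF_k$. The stage produces $h=E_i-S_kF_k$. For $i=1$ it is omitted and $h=E_1$.
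- *$J$ normalization stages.* Here $P_k=F_k=h$, and $S_k$ consists of $n$ square blocks $S_{k,1},\dots,S_{k,n}$. Set $h_0=h$, $h_j=(I+\sigma S_{k,j})h_{j-1}$ and $\Phi_k=(h_n-h_0)/\sigma$. The stage replaces $h$ by $\sum_jc_jh_j$.

The final $h$ is appended to $H_{i-1}$ to form $H_i$. The last group yields $H\in\mathbb R^{d\times d}$.

The matrices $P_k$ and $F_k$ depend only on earlier stages. Define the *ideal weights* $S_k^*$ recursively, by setting every block of stage $k$ equal to $P_k\Sigma F_k^\top$. Let $H_*$ be the resulting value of $H$. The following is proved in Appendix B.

**Lemma 2.3 (Ideal weights whiten).** Let $0<\delta\le1/2$ and $(n+1)^J\ge\kappa\,(d\log(3\kappa)+\log(1/\delta))$. Then every ideal block has norm at most $2$, and $\|H_*\Sigma H_*^\top-I\|\le\delta$.

**Gates.** Training must find the ideal weights by itself. Add a block $Z\in\mathbb R^{r\times d}$, and initialize $Z$ and all $S_k$ at zero. For $0<\theta<1$, define
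$$A=\sum_{k=1}^M\mu_k\,g_k\,(P_k-\theta\Phi_k)+g_{M+1}ZH,\qquad\mu_k=\theta^{k-M-1},\qquad\rho_k=\frac1{\theta\mu_k^2}.\tag{2}$$
The *gates* $g_k$ are diagonal $r\times r$ matrices, and $P_k,\Phi_k$ are padded with zero rows if needed. While gate $k$ is open, the output is a large multiple of the probe $P_k$, so the gradient measures $P_k\Sigma$. Appendix C proves the precise statement.

**Lemma 2.4 (One open gate).** Give each stage $i$ the rate $\rho_i$, and give $Z$ a rate $\rho_Z\le1$. Suppose that $g_k=gI$ with $0\le g\le1$, and that all other gates vanish. Consider gradients and the scaled Hessian with respect to $(S,Z)$.

(a) If $k\le M$, then
$$-\rho_k\nabla_{S_k}L=g^2\,\nabla_{S_k}\langle P_k\Sigma,\Phi_k\rangle+O(\theta),\qquad\rho_i\nabla_{S_i}L=O(\theta)\ \ (i\ne k),\qquad\nabla_ZL=0 .$$
The scaled Hessian is $-g^2\nabla^2_{S_k}\langle P_k\Sigma,\Phi_k\rangle+O(\theta)$. If $S_k=0$ or $n=1$, every block of $\nabla_{S_k}\langle P_k\Sigma,\Phi_k\rangle$ equals $P_k\Sigma F_k^\top$.

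(b) If $k=M+1$, then $\rho_i\nabla_{S_i}L=O(\theta)$ for all $i$, and the scaled Hessian has norm at most $\rho_Z\|H\Sigma H^\top\|+O(\sqrt\theta)$.

The implied constants are polynomial in $M$ and in the norms of $P_k,\Phi_k,ZH$ and their first two derivatives.

**Clock.** The intercept opens the gates in turn. Add a block $\beta\in\mathbb R^r$. For each of the $r$ outputs, add $\ell$ scalar blocks $\tau_1,\dots,\tau_\ell$, initialized at zero. Write $\pi_l=\tau_1\cdots\tau_l$ and $\pi_0=1$, and let $\Pi_l$ be the diagonal matrix holding the $r$ values of $\pi_l$. For constants $a_l>0$, set
$$b=\beta-\sum_{l=1}^\ell a_l\,\Pi_l\mathbf 1 .\tag{3}$$
Each gate will be some $\Pi_l$ or a difference of two of them. Every output then has the form $v_0+\tau_1(v_1+\tau_2(v_2+\cdots))$, where the $v_l$ do not involve $\tau$. Each block is therefore applied exactly once, and (2)–(3) define a circuit.

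We start $\beta$ far from $b_*$. As the error in the intercept decays, it moves $\tau_1,\tau_2,\dots$ from $0$ to $1$, one after another.

## 3 Convergence Time of Gradient Flow

Arora et al. (2018) found that depth acts as a preconditioner, demonstrated acceleration for $\ell_p$ losses with $p>2$, and asked for a rigorous quantification. For the square loss, Eftekhari (2020) proved a faraway rate that improves with $N$, and Chen et al. (2022) extended the analysis of that setting. Watanabe et al. (2026) showed that depth improves training-time exponents on some power-law tasks. These rates for the square loss are in raw flow time, and they concern balanced or nearly balanced dynamics.

An initialization is *balanced* if $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ for all $j<N$. Once sharpness is accounted for, balanced depth does not overcome ill-conditioning; see Appendix D.

**Proposition 3.1 (Balanced flow is slow).** Let $d_y=1$ and $d\ge2$. If gradient flow trains stably in time $T$ from a balanced initialization, then $T\ge\kappa/2$, whatever the depth, widths and scale.

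Unbalanced networks can be exponentially faster; see Appendix E.

**Theorem 3.2 (Exponential acceleration).** For every $d_y\le d$, there are a linear network, an initialization and a learning rate such that gradient flow trains stably in time
$$T\le\big(d\log(\kappa/\epsilon)\big)^{C}.$$
The depth and all widths obey the same bound.

We make three remarks.

① No discretization effect is involved. There is no momentum, noise or schedule, and the Hessian is bounded along the whole trajectory.

② The speedup is non-local. The network whitens the data during its faraway phase, and the nearby phase is then well conditioned.

③ Eftekhari (2020) viewed imbalance as a disadvantage that might fade with depth. The two results above show that, in a deep network, it can be an exponential advantage.

## 4 Iteration Complexity of Gradient Descent

For wide linear networks, the known guarantees for gradient descent are of order $\kappa\log(1/\epsilon)$ (Du & Hu, 2019; Hu et al., 2020). Momentum improves this to order $K$ (Wang et al., 2021; Liu et al., 2022; Xu et al., 2024). Layer-wise training and stacking also have bounds polynomial in $\kappa$ (Shin, 2019; Agarwal et al., 2024). None of these beats the $O(K)$ iterations that a single layer attains with Chebyshev step sizes (Young, 1953). The next theorem, proved in Appendix F, does so when $\kappa$ is large.

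**Theorem 4.1 (Upper bound).** Let $d_y=r\le d$ and $N\ge(Cd\log K)^2$. There are a linear network of depth $N$ and widths $O(N)$, an initialization and a constant step size such that gradient descent trains stably in
$$T\le C\,\frac dr\Big(1+\frac{\log K}{\log N}\Big)$$
iterations.

The lower bounds apply wherever the narrowest layer is located. They use only rank-one targets, which every architecture can represent. The proofs, in Appendix G, adapt the resisting oracle of Nemirovski & Yudin (1983), the tridiagonal example of Nesterov (2004), and the polynomial method (see Arjevani & Shamir, 2016).

**Theorem 4.2 (Lower bounds).** Fix any linear network and initialization. Suppose that gradient descent achieves $\|W(T)-W_*\|_F\le\epsilon$ for every dataset in Assumption 1.1 with $\operatorname{rank}W_*=1$. The step sizes may vary with the iteration and the layer, and need not be stable.

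(a) If the step sizes are deterministic functions of the iterates and gradients seen so far, then $T\ge\min\{d/(4r),\,K/6\}$.

(b) If they do not depend on the data, then also $T\ge\log(K/4)/\log(2N-1)$.

For depth $N$ and $d_y=r\le d$ outputs, let $T^*$ be the least number of iterations that achieves accuracy $\epsilon$ on every dataset in Assumption 1.1. The minimum is over all hidden widths, initializations and data-independent step size schedules.

**Corollary 4.3 (Optimal iteration complexity).** Let $N\ge(Cd\log K)^2$. If also $N\ge K$, then
$$T^*=\Theta\Big(\min\Big\{\frac dr,\ \sqrt\kappa\log\frac1\epsilon\Big\}\Big).$$
Without the condition $N\ge K$, this holds up to a factor of $\log K$. For $r=d$, we have $T^*=\Theta(1+\log K/\log N)$.

We close with four remarks.

① A one-neuron layer limits what depth can do. If $d\ge K$, no depth improves on the order of the Chebyshev rate. If $d\ll K$, a sufficiently deep network with one output needs $\Theta(d)$ iterations.

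② In Theorem 4.1 the loss never increases, by the descent lemma. Taking $N$ of order $(d\log K)^2$ makes the total number of arithmetic operations polynomial in $d$, $m$ and $\log K$.

③ The upper bounds describe what plain training is capable of. They assume exact arithmetic and use weights of very different magnitudes. They are not practical initialization schemes, and they say nothing about random initialization.

④ Two questions remain open. One is the factor of at most $\log K$ at intermediate depths. The other is an upper bound for a hidden bottleneck with $r<\min\{d,d_y\}$. There the minimizer is discontinuous in the data, so some restriction is unavoidable, such as the spectral gap and stable set of Eftekhari (2020).

## Appendix A. Proof of Lemma 2.2

First write the circuit as a product $\widetilde W_N\cdots\widetilde W_1$. Layer $2i-1$ appends $z_i$ to $(x,o_1,\dots,o_{i-1})$. Layer $2i$ is $\mathrm{diag}(I,\Theta_i)$, which replaces $z_i$ by $o_i$. These are followed by $N-2B-1$ identity layers and by one layer that forms the output. The widths are as claimed.

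For $0<\gamma<1$ and $i\le B$, set $D_{2i-1}=\mathrm{diag}(\gamma I,I)$ and $D_{2i}=\mathrm{diag}(\gamma^{-1}I,I)$. The second diagonal blocks act on $z_i$ and on $o_i$, respectively. All other $D_j$ equal $I$. For positive scalars $\alpha_j$ with $\alpha_0=\alpha_N=1$, change coordinates by
$$W_j=\frac{\alpha_j}{\alpha_{j-1}}\,D_j\widetilde W_jD_{j-1}^{-1}.$$
This preserves the end-to-end matrix. Training all $W_j$ at rate $\eta$ is the same as training entry $(u,v)$ of $\widetilde W_j$ at rate
$$\eta_j\,\frac{(D_{j-1})_{vv}^2}{(D_j)_{uu}^2},\qquad\eta_j:=\eta\,\frac{\alpha_{j-1}^2}{\alpha_j^2}.$$
Moreover, $\eta\nabla^2L$ in the coordinates $W_j$ equals the scaled Hessian in the coordinates $\widetilde W_j$.

Any positive $\eta_1,\dots,\eta_N$ can be realized by taking $\eta$ to be their geometric mean. Let $\eta_{2i}$ be the rate of $\Theta_i$ for $i\le B$, and let every other $\eta_j$ be $\gamma^6$. The entries of the blocks then have their prescribed rates. Every other rate is a constant times a positive even power of $\gamma$.

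The dynamics of the $\widetilde W_j$ therefore extend smoothly to $\gamma=0$, where they are those of the circuit. The set of pairs $(\Sigma,W_*)$ is compact and $T$ is finite. Hence the trajectories and scaled Hessians converge uniformly as $\gamma\to0$, and both strict inequalities persist for small $\gamma$. ∎

## Appendix B. Proof of Lemma 2.3

Put $y=1-s\in[0,1)$. The Taylor coefficients of $(1-y)^{-1/2}$ are positive, so $\sum_{j\le n}y^j\le p(s)^2\le(1-y)^{-1}$. Hence
$$0\le1-s\,p(s)^2\le(1-s)^{n+1}.$$
At the ideal weights, a normalization stage maps $h$ to $p(\Gamma)h$, where $\Gamma=h\Sigma h^\top$. Suppose that $\kappa^{-1}I\preceq\Gamma\preceq I$. All later Gram matrices then also lie below $I$, and the $J$ stages map $h$ to $f(\Gamma)h$, where
$$1-\delta_0\le sf(s)^2\le1\ \text{ on }[1/\kappa,1],\qquad\delta_0:=e^{-(n+1)^J/\kappa}\le\delta(3\kappa)^{-d}.$$
In particular, $\|f(\Gamma)\|\le\sqrt\kappa$.

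We show by induction that $\|H_i\Sigma H_i^\top-I\|\le\delta_i:=(3\kappa)^i\delta_0$. The case $i=1$ follows from the preceding paragraph. For $i>1$, we have $\|H_{i-1}\Sigma^{1/2}\|\le\sqrt2$, which bounds the ideal projection block. The projection stage produces $h$ with
$$h\Sigma^{1/2}=E_i\Sigma^{1/2}\big(I-\Sigma^{1/2}H_{i-1}^\top H_{i-1}\Sigma^{1/2}\big),$$
so $\Gamma\preceq I$. The rows of $H_{i-1}$ are supported on the coordinates of earlier groups. Thus $hh^\top\succeq I$ and $\Gamma\succeq\kappa^{-1}I$. Finally,
$$\|h\Sigma H_{i-1}^\top\|=\|E_i\Sigma H_{i-1}^\top(I-H_{i-1}\Sigma H_{i-1}^\top)\|\le\sqrt2\,\delta_{i-1}.$$
After normalization, the diagonal blocks of $H_i\Sigma H_i^\top-I$ have norm at most $\delta_{i-1}$, and the off-diagonal block has norm at most $\sqrt{2\kappa}\,\delta_{i-1}$. The sum of these two bounds is at most $\delta_i\le\delta$. ∎

## Appendix C. Proof of Lemma 2.4

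For $k\le M$, the data loss is
$$\frac{\mu_k^2}2\big\|\big(gP_k-\theta g\Phi_k-\mu_k^{-1}A_*\big)\Sigma^{1/2}\big\|_F^2,\qquad\mu_k^{-1}\le\theta .$$
It does not involve $Z$ or later stages. The part that depends on $S_k$ is
$$-\theta\mu_k^2\big(g^2\langle P_k\Sigma,\Phi_k\rangle+O(\theta)\big),$$
and the remaining part is $O(\mu_k^2)$. Both estimates hold together with their first two derivatives.

Now $\rho_k\mu_k^2=1/\theta$, and $\rho_i\mu_k^2\le\theta$ for $i<k$. This gives the gradients and the Hessian in (a). For example, a mixed block $(i,k)$ of the scaled Hessian is $O(\sqrt{\rho_i\rho_k}\,\theta\mu_k^2)=O(\theta)$. The last claim in (a) holds because the linear part of $\Phi_k$ in $S_k$ is the sum of its blocks times $F_k$.

For (b), the data loss is $\frac12\|(gZH-A_*)\Sigma^{1/2}\|_F^2$. Its Hessian in $Z$ is $\Delta\mapsto g^2\Delta H\Sigma H^\top$, and every $\rho_i$ is at most $\theta$. ∎

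## Appendix D. Proof of Proposition 3.1

Write $w=W^\top$. We may assume $w(0)\ne0$, since otherwise all balanced weights vanish and nothing moves. By uniqueness of solutions, $w(t)\neq0$ for all $t$. Balancedness is preserved, and with $s=\|w\|_2^{1-1/N}$ the induced flow is (Arora et al., 2018)
$$\dot w=-\eta s^2\Big(I+(N-1)\frac{ww^\top}{\|w\|_2^2}\Big)\nabla_wL .$$
As in Watanabe et al. (2026), the vector $z=w/s$ satisfies $\dot z=-\eta s\nabla_wL$. The Hessian with respect to the intercept column of $W_1$ has norm $\|W_N\cdots W_2\|^2=s^2$. Stability therefore gives $s\le\eta^{-1/2}$.

Choose a unit vector $v$ that is orthogonal to $w(0)$ and has zero intercept coordinate. Take $\Sigma=I/\kappa$ and $W_*=v^\top$. Then $y=\langle z,v\rangle$ satisfies $y(0)=0$ and $\dot y=\eta s(1-sy)/\kappa$. Hence $0\le y(t)\le\sqrt\eta\,t/\kappa$, and
$$1-\epsilon\le\langle w(T),v\rangle=s(T)\,y(T)\le T/\kappa .\qquad∎$$

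## Appendix E. Proof of Theorem 3.2

Here "polynomial" means polynomial in $d\log(\kappa/\epsilon)$.

**Parameters.** Take $n=1$, $\delta=1/4$ and $J=O(\log(d\kappa))$ in Lemma 2.3, so that $M$ is polynomial. We work in the box
$$\|S_k\|\le3,\qquad\|Z\|_F\le30,\qquad|\tau_l|\le2 .$$
On this box, each stage multiplies the bounds on the features and their first two derivatives by at most $(Cd)^C$. So some $R=(Cd)^{CM}$ bounds the constants in Lemma 2.4 and the Lipschitz constants used below.

For a small $\theta$ and a sufficiently large absolute constant $C_1$, set
$$D=\lceil2(2M+1)\log_2(1/\theta)\rceil,\qquad\omega=2^{-D/2}\le\theta^{2M+1},\qquad\ell=(M+1)D,$$
$$\lambda=e^{-C_1\ell^2},\qquad V=\lambda^{-\ell},\qquad t_1=2\log V .$$
Since $t_1=O((M^2\log(1/\theta))^3)$, we can choose $\theta$, with $\log(1/\theta)$ polynomial, such that
$$\zeta:=(2R)^{M+2}\,\theta\,t_1^2\le c\,\epsilon/\sqrt\kappa$$
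for a small absolute constant $c$. Then $\ell$ and $t_1$ are polynomial, and $R\mu_1^2\le2^\ell$.

In (2)–(3), take
$$a_l=V\lambda^l,\qquad g_k=\Pi_{kD}-\Pi_{kD+1}\ \ (k\le M),\qquad g_{M+1}=\Pi_\ell .$$
Start $\beta$ at $V\mathbf 1$. Give $\beta$ and $Z$ rate $1$, and give $\tau_l$ the rate $\nu_l=2^{l-1}/(Va_l)$. Give stage $k$ the rate $\rho_k/\gamma_k$, where the constants $\gamma_k\ge1/200$ are defined in Step 2.

All estimates below hold up to the earlier of $t_1$ and the first exit from the box. They keep the weights strictly inside the box and keep $\beta$ bounded, so they hold on all of $[0,t_1]$.

**Step 1: the clock.** Fix one output, and let $u$ be its coordinate of $b-b_*$. In the box,
$$-\partial u/\partial\tau_l=a_l\big(\pi_{l-1}+O(C^\ell\lambda)\big),$$
and the first two derivatives of the data loss are $O(C^\ell)$. Also $\nu_l\le\nu_la_l\le2^\ell/V$ and $\nu_la_l^2\le2^\ell\lambda$. The chain rule gives
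$$\dot u=-(1+\psi(t))\,u+O(C^\ell/V),\qquad0\le\psi(t)\le C^\ell\lambda .$$
Consequently,
$$|u|\le(V+1)e^{-t}+C^\ell/V,\qquad u/V=e^{-t}+O(C^\ell\lambda),\tag{4}$$
and therefore
$$\dot\tau_l=2^{l-1}e^{-t}\pi_{l-1}+O(C^\ell\lambda).$$
Without the error term, this system has the solution
$$\tau_l=\xi^{2^{l-1}},\qquad\pi_l=\xi^{2^l-1},\qquad\xi:=1-e^{-t}.$$
Let $\Delta_l$ be the largest deviation of $\tau_l$ from this solution. Integration gives $\Delta_l\le C^\ell(\max_{i<l}\Delta_i+\lambda t_1)$. Iterating, and taking $C_1$ large,
$$\Delta_l+\big|\pi_l-\xi^{2^l-1}\big|\le C^{\ell^2}\lambda t_1\le\omega .\tag{5}$$

**Step 2: the gates.** By (5), each gate is within $2\omega$ of $\bar g_kI$, where
$$\bar g_k=\xi^{2^{kD}-1}\big(1-\xi^{2^{kD}}\big)\ \ (k\le M),\qquad\bar g_{M+1}=\xi^{2^\ell-1}.$$
Put $s=t/\log2$. Let $I_k$ be the time window $|s-kD|\le D/2$ for $k\le M$, and let $I_{M+1}$ be the window $s\ge\ell-D/2$. For $l\ge1$,
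$$\xi^{2^l-1}\le\exp(-2^{l-s-1}),\qquad1-\xi^{2^l}\le2^{l-s}.\tag{6}$$
Thus $\bar g_k\le\omega$ outside $I_k$. For $l\le s\le l+1$ we have $1/4\le\xi^{2^l}\le e^{-1/2}$. Hence, for $k\le M$,
$$\gamma_k:=\int_{I_k}\bar g_k^2\,dt\ge1/200 .$$

On $I_k$, replace $g_k$ by $\bar g_kI$ and all other gates by zero. Before $I_1$, replace all gates by zero. This changes the velocity and the scaled Hessian of $(S,Z)$ by at most $R\mu_1^2\omega\le R\theta$. Lemma 2.4 therefore applies at all times, up to this error.

**Step 3: the stages.** By Lemma 2.4 with $n=1$,
$$\dot S_k=\mathbf 1_{I_k}\frac{\bar g_k^2}{\gamma_k}\,P_k\Sigma F_k^\top+O(R\theta).$$
Let $\phi_k(t)=\int_0^t\mathbf 1_{I_k}\bar g_k^2/\gamma_k$, which rises from $0$ to $1$ over $I_k$. Let $\Delta'_k=\sup_t\|S_k-\phi_kS_k^*\|_F$. On $I_k$, all earlier $\phi_i$ equal $1$, so
$$\Delta_k'\le R\max_{i<k}\Delta_i'+R\theta t_1,\qquad\text{and hence}\qquad\Delta'_k\le(2R)^M\theta t_1 .\tag{7}$$
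In particular, $\|S_k\|<3$.

**Step 4: the readout.** Before $I_{M+1}$, we have $\dot Z=O(R\theta)$. Put $\Gamma_*=H_*\Sigma H_*^\top$ and $Z_*=A_*H_*^{-1}$. The spectrum of $\Gamma_*$ lies in $[3/4,5/4]$. Since $\|Z_*\Gamma_*^{1/2}\|_F=\|A_*\Sigma^{1/2}\|_F\le1$, we have $\|Z_*\|_F\le2$. Writing $\bar g=\bar g_{M+1}$, on $I_{M+1}$ the bound (7) gives
$$\dot Z=-\bar g\,(\bar gZ-Z_*)\Gamma_*+O(\zeta/t_1),$$
so that
$$\tfrac{d}{dt}\|Z\|_F\le-\tfrac34\bar g^2\|Z\|_F+3\bar g+O(\zeta/t_1).$$
By (6), $\int_{s\le\ell}\bar g\,dt\le1$, so $\|Z\|_F\le4$ while $s\le\ell$. Afterwards $\bar g\ge1/4$, so $\|Z\|_F\le20$. The box is never left.

For $s\ge\ell+D/2$, we have $\bar g\ge1-\omega$, and so
$$\tfrac d{dt}\|Z-Z_*\|_F\le-\tfrac34\|Z-Z_*\|_F+O(\zeta).$$
This regime lasts at least $2t_1/3$, and $e^{-t_1/2}=1/V\le\zeta$. Hence $\|Z(t_1)-Z_*\|_F=O(\zeta)$. Together with $\|H_*\|\le\sqrt{2\kappa}$, (4) and (7), this gives
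$$\|W(t_1)-W_*\|_F=O(\sqrt\kappa\,\zeta)<\epsilon .$$

**Step 5: sharpness.** The Hessian of $u^2/2$ is $\nabla u\nabla u^\top+u\nabla^2u$. After scaling, $\nabla u$ has entry $1$ at $\beta$ and entries $O(C^\ell\sqrt\lambda)$ at the $\tau_l$. The matrix $\nabla^2u$ has zero diagonal. For $i<l$, the scaled $(\tau_i,\tau_l)$ entry of $u\nabla^2u$ is
$$O\big(C^\ell Va_l\sqrt{\nu_i\nu_l}\big)=O\big(C^\ell\sqrt{a_l/a_i}\big)=O(C^\ell\sqrt\lambda).$$
For the data loss, entries involving some $\tau_l$ are also $O(C^\ell\sqrt\lambda)$. Since $\Phi_k$ is linear in $S_k$, Lemma 2.4 and (7) bound the $(S,Z)$ block by $3/2$. The full scaled Hessian thus has norm less than $2$.

Halve all rates, which doubles the time, and apply Lemma 2.2 with $B=M+r\ell+2$. ∎

## Appendix F. Proof of Theorem 4.1

**Parameters.** Take $n=\lfloor\sqrt N\rfloor$ and $\delta=\epsilon/(6\sqrt\kappa)$. Since $n+1\ge d$, Lemma 2.3 holds with $J=O(1+\log K/\log N)$. Set
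$$\ell=2M+1,\qquad T=6\ell+1=O(Jd/r),$$
$$g_k=\Pi_{2k-1}-\Pi_{2k}\ \ (k\le M),\qquad g_{M+1}=\Pi_\ell .$$
Give stage $k$ the rate $\rho_k$, and give $Z$ the rate $1-2\delta$.

The number of blocks is at most $nM+r\ell+2=O(dnJ)=O(d\sqrt N\log K)$, and the same bound holds for their total number of rows. By the assumption on $N$, Lemma 2.2 will provide depth $N$ and widths $O(N)$. We choose $\theta$ first and the clock afterwards. Neither choice affects $T$.

**Step 1: perfect gates.** Suppose for now that $\tau_l(t)=\mathbf 1\{l\le t\}$ at integer times. Gate $k\le M$ is then open only at time $2k-1$, and gate $M+1$ is open from time $\ell$ on. On each segment between iterates, at most one gate is nonzero, and it equals $gI$ with $g\in[0,1]$. In this step, implied constants do not depend on $\theta$ or the data.

By Lemma 2.4 and induction, $S_k$ is zero through time $2k-1$ and equals $S_k^*+O(\theta)$ from time $2k$ to time $T$.

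Consider a segment on which gate $k\le M$ is nonzero. For a projection stage, $\nabla_{S_k}^2\Phi_k=0$. For a normalization stage,
$$\langle P_k\Sigma,\Phi_k\rangle=\sigma^{-1}\big\langle\Gamma,\ (I+\sigma S_{k,n})\cdots(I+\sigma S_{k,1})-I\big\rangle,\qquad\Gamma=P_k\Sigma F_k^\top,$$
where $\|\Gamma\|\le2$ and $\|S_{k,j}\|\le3$ for small $\theta$. The second derivative in a direction $(\Delta_1,\dots,\Delta_n)$ has modulus at most
$$2\sigma(1+3\sigma)^n\Big(\sum_j\|\Delta_j\|_F\Big)^2\le\tfrac12\sum_j\|\Delta_j\|_F^2 .$$

Once gate $M+1$ is open, the residual $\mathcal E=(ZH_*-A_*)\Sigma^{1/2}$ obeys
$$\mathcal E(t+1)=\mathcal E(t)\big(I-(1-2\delta)\Sigma^{1/2}H_*^\top H_*\Sigma^{1/2}\big)+O(\theta),\qquad\|\mathcal E(\ell)\|_F\le1 .$$
As $H_*$ is square, the matrix subtracted from $I$ has spectrum in $[1-3\delta,1-\delta]$. Hence
$$\|A(T)-A_*\|_F\le3\delta\sqrt\kappa+O(\theta)=\epsilon/2+O(\theta).$$
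By Lemma 2.4(b), the scaled Hessian in this phase has norm at most $1-\delta+O(\sqrt\theta)$.

Fix $\theta$ so small that, with perfect gates, the final error in $A$ is at most $2\epsilon/3$, and the scaled Hessian in $(S,Z)$ has norm at most $1-\delta/2$ on every segment.

**Step 2: the clock.** For small $q>0$, set $a_l=q^{4l}$. Start $\beta$ at $q^{-6\ell}\mathbf 1$ and give it the rate $1-q$. Give $\tau_l$ the rate $\nu_l=q^{6\ell+1-5l}$. From now on, implied constants do not depend on $q$ or the data.

Fix one output, with intercept error $u$. We claim that, for integers $0\le t\le T$, we have $(S,Z)=O(1)$ and
$$u(t)=q^{t-6\ell}(1+O(q)),\qquad\tau_l(t)=\begin{cases}1+O(q),&l\le t,\\ O(q^{\ell+1-t}),&l>t.\end{cases}\tag{8}$$
This holds at $t=0$. Assume it at time $t<T$. The data loss is a polynomial that does not involve $q$. So its gradient is $O(1)$, and $(S,Z)$ is still $O(1)$ at time $t+1$. Since $-\partial u/\partial\tau_l=a_l\pi_{l-1}(1+O(q))$,
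$$\tau_l(t+1)=\tau_l(t)+q^{t+1-l}\,\pi_{l-1}(t)\,(1+O(q))+O(q^{\ell+1}).$$
There are three cases.

- For $l\le t$, the increment is $O(q)$.
- For $l=t+1$, it is $1+O(q)$.
- For $l\ge t+2$, the product $\pi_{l-1}$ has $l-1-t\ge1$ factors that are $O(q^{\ell+1-t})$. The increment is therefore $O(q^{\ell-t})$.

Finally, $u(t+1)=q\,u(t)+O(q^4)$. This proves (8).

As $q\to0$, the $\tau_l$ converge uniformly to the perfect schedule, so $(S,Z)$ converges uniformly to the trajectory of Step 1. Also $u(T)=O(q)$. Hence $\|W(T)-W_*\|_F<\epsilon$ for small $q$.

**Step 3: sharpness.** On the segment from $t$ to $t+1$, we have $u=O(q^{t-6\ell})$, all $\tau_l=O(1)$, and $\tau_l=O(q)$ for $l\ge t+2$. The scaled gradient of $u$ has entry $\sqrt{1-q}$ at $\beta$ and entries $O(q^{3\ell})$ at the $\tau_l$.

For $i<l$, the scaled $(\tau_i,\tau_l)$ entry of $u\nabla^2u$ is
$$O\big(q^{t-6\ell}\,a_l\sqrt{\nu_i\nu_l}\,|\pi_{i-1}|\big)=O\big(q^{\,t+1-i+\frac32(l-i)}\,|\pi_{i-1}|\big)=O(\sqrt q),$$
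because $\pi_{i-1}=O(q^{\max\{0,\,i-t-2\}})$. For the data loss, the entries involving some $\tau_l$ tend to zero, and the $(S,Z)$ block converges to that of Step 1.

Split the weights into $\beta$ and the rest. The scaled Hessian has the block $(1-q)I$ on $\beta$, a block of norm at most $1-\delta/2+o(1)$ on the rest, and an off-diagonal block that is $O(q^{3\ell})$. For small $q$, its norm is at most $1-q+O(q^{3\ell})<1$. Lemma 2.2 completes the proof. ∎

## Appendix G. Proofs of Theorem 4.2 and Corollary 4.3

Put $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)\ge e^{-4/\sqrt\kappa}$. Note that $T\ge1$, because $W(0)$ cannot be close to both of two opposite unit targets. The hard instances have $b_*=0$.

**Part (a).** Suppose that $T\le d/(4r)$, so that $d\ge r(T+1)+2T$. Let $Q$ be the $2T\times2T$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal $(2,\dots,2,2-\varrho)$. By Gershgorin's theorem, $0\preceq Q\preceq4I$.

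For orthonormal $v_1,\dots,v_{2T}\in\mathbb R^d$ and a fixed unit vector $y\in\mathbb R^{d_y}$, define
$$\Sigma=\frac1\kappa I+\frac{1-1/\kappa}4\sum_{i,j}Q_{ij}v_iv_j^\top,\qquad w=\sum_i\varrho^iv_i,\qquad A_*=\frac{y\,w^\top}{\|w\|_2}.$$
This pair satisfies Assumption 1.1. It is realized by the $2d$ samples $(1,\pm\sqrt d\,\Sigma^{1/2}e_i)$ with noiseless labels. Since $(1-\varrho)^2/\varrho=4/(\kappa-1)$, we have $\Sigma w=\frac{1-1/\kappa}4v_1$.

We choose the $v_i$ so that
$$A(t)v_i=0\qquad\text{whenever }t\le T\text{ and }i>t.\tag{9}$$
Under (9), the gradient $(A(t)-A_*)\Sigma$ is determined by $A(t)$ and $v_1,\dots,v_{t+1}$, because $Q$ is tridiagonal. The gradients of all layers, the step sizes and the iterate at time $t+1$ are then determined before $v_{t+2}$ has to be chosen. We may therefore pick each $v_i$ orthogonal to the earlier $v_j$ and to the rows of all $A(t)$ with $t<i$ and $t\le T$. There is room for this because $\operatorname{rank}A(t)\le r$.

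By (9) at time $T$,
$$\epsilon^2\ge\frac{\sum_{i>T}\varrho^{2i}}{\sum_i\varrho^{2i}}=\frac{\varrho^{2T}}{1+\varrho^{2T}}\ge\frac{\varrho^{2T}}2 .$$
Hence $T\ge\frac{\sqrt\kappa}4\log\frac1{\sqrt2\,\epsilon}\ge K/6$.

**Part (b).** Take $\Sigma=\lambda I$ and $A_*=\pm e_1e_1^\top$. After $t$ iterations, the weights are polynomials in $\lambda$ of degree at most $n_t$, where $n_0=0$ and $n_{t+1}=(2N-1)n_t+1$. So the two final matrices $A^\pm(\lambda)$ have degree at most $Nn_T\le(2N-1)^T$.

The two runs coincide at $\lambda=0$. Therefore
$$f(\lambda)=1-\tfrac12\big(A^+_{11}(\lambda)-A^-_{11}(\lambda)\big)$$
satisfies $f(0)=1$ and $|f|\le\epsilon$ on $[1/\kappa,1]$. The extremal property of Chebyshev polynomials gives $\epsilon\ge\varrho^{\deg f}$. Hence $(2N-1)^T\ge K/4$. ∎

**Corollary 4.3.** The lower bounds follow from Theorem 4.2. One upper bound is Theorem 4.1, and it remains to show that $T^*=O(K)$.

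Consider the one-block circuit $W=\Theta_1$, started at zero. Chebyshev step sizes for $[1/\kappa,1]$ give error at most $2\varrho^T$, which is less than $\epsilon$ for some $T=O(K)$. Apart from its claim about sharpness, the proof of Lemma 2.2 is unchanged when all rates are multiplied by a common schedule. It transfers this bound to a network of depth $N$. ∎
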